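\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Asymptotic Optimality of Whittle Index Based User Association over Markov Channels:\\ An Exact Criterion for Bounded File Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when Whittle index based user association is asymptotically optimal in a dense millimeter wave network with $K$ heterogeneous base stations and independent, observed, finite-state Markov channels. In each slot, a number of users proportional to $K$ arrive with files of random sizes, and each base station admits at most one of them. We impose uniform regularity conditions, including that each base station is stable even if it always admits. The answer is governed by $\sigma=\sum_{k\ge1}|u_k-u_{k-1}|$, where $(u_k)$ is the renewal sequence of the file size distribution. For bounded file sizes, the policy, with ties broken in a fixed order, is asymptotically optimal on all such networks if and only if $\sigma\le1$. In that case its average cost exceeds the optimum by $O(\sqrt K)$, with no global attractor assumption. If $\sigma>1$, we construct networks in which the ratio of the two costs stays above any prescribed constant as $K\to\infty$. The $O(\sqrt K)$ bound also holds for unbounded sizes with a finite third moment and $\sigma<1$, in particular for those with a decreasing failure rate.
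\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a dense millimeter wave (mmWave) network, an arriving user can join any of a large number of mmWave base stations (mBSs). These differ in their rates and costs, and their channels change because of blockage and fading. Choosing among them so as to minimize the holding cost is a restless bandit problem. The usual heuristic is that of Whittle \cite{whittle}: each mBS computes an index from its own state, and users go to the mBSs with the smallest indices.

Nalavade, Kasbekar, and Borkar \cite{nkb} applied this heuristic to users who bring files of several packets. They studied indexability and found that the policy performs well in simulations. Indexability, however, only says that the policy is defined. The theoretical case for using it is Whittle's conjecture that it becomes optimal when the numbers of arms and of active arms grow in proportion. The conjecture is false for general restless bandits. It holds when a nonlinear mean-field system has a global attractor \cite{ww,verloop,ggy}, which is hard to verify.

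In this paper, we study the conjecture for user association with files. We take the queues of \cite{nkb}, let many users arrive in each slot, and give each mBS its own Markov channel. Let $u_k$ be the probability that a sequence of independent files, placed end to end, has a file boundary after exactly $k$ packets, and let
\begin{equation}\label{eq:sigma}
\sigma=\sum_{k\ge1}|u_k-u_{k-1}|\in[0,\infty].
\end{equation}
For the regular networks defined in Section \ref{sec:model}, with ties broken in a fixed order, we prove the following.
\begin{itemize}
\item Suppose that $\sigma<1$ and the file size has a finite third moment, or that $\sigma=1$ and it is bounded. Then the Whittle index policy is within $O(\sqrt K)$ of the optimal cost, even if all $K$ mBSs are different (Theorem \ref{thm:pos}).
\item For every bounded file size distribution with $\sigma>1$, there are networks with three types of mBSs in which the policy loses an arbitrarily large constant factor as $K\to\infty$ (Theorem \ref{thm:neg}).
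\end{itemize}
For bounded files, which are the ones considered in \cite{nkb}, this is a necessary and sufficient condition. For example, if files have one or two packets, the conjecture holds for all regular networks exactly when two-packet files have probability at most $1/2$.

The number $\sigma$ arises as follows. If an mBS is forced to admit one extra user, its later admissions change. The other mBSs must make up for these changes, and their later admissions change in turn. When $\sigma\le1$, we show that one forced decision changes the later admission probabilities by less than one in total, so disturbances die out. When $\sigma>1$, a suitable channel spaces the changes in time so that they reinforce each other, and the whole network oscillates. That channel is specially constructed. We do not claim that the policy fails for the memoryless binomial channels of \cite{nkb}.

Section \ref{sec:related} discusses prior work and Section \ref{sec:model} gives the model. Sections \ref{sec:stab}--\ref{sec:index} construct the index. Section \ref{sec:resp} bounds the effect of one forced decision. The two theorems are proved in Sections \ref{sec:pos} and \ref{sec:neg}. Section \ref{sec:ex} evaluates the criterion for common distributions, and Section \ref{sec:con} concludes.

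\section{Related Work}\label{sec:related}
We first review index policies for association and routing. Whittle indexability is studied for processor sharing in \cite{bp}, for single-packet users in \cite{sbk}, for files and mini-slots in \cite{nkb}, and under jamming in \cite{cjnk}. These papers assess the resulting policies numerically. Fu, Moran, and Taylor \cite{fmt} give conditions for the asymptotic optimality of an index policy in a resource allocation model with birth--death arms. None of these works relates asymptotic optimality to the distribution of batch sizes.

We next review general restless bandits. Weber and Weiss \cite{ww} proved Whittle's conjecture under the global attractor assumption and gave a counterexample without it. Verloop \cite{verloop} treated several classes of arms, and Gast, Gaujal, and Yan \cite{ggy} obtained convergence rates, both under attractor assumptions. Such assumptions can be removed by changing the policy \cite{hxcw,zhw,ng}. In particular, Zhang, Hong, and Wang \cite{zhw} obtain a gap of $O(1/\sqrt K)$ per arm for fully heterogeneous finite-state arms, using a policy based on arm identities. Theorem \ref{thm:pos} gives this rate for the Whittle index policy itself, with unbounded queues. On the negative side, Ghosh \emph{et al.} \cite{ghosh} give discounted examples in which that policy loses an unbounded factor, and Stolyar and Yudovina \cite{sy} show that natural load balancing rules can be unstable in large server pools. Theorem \ref{thm:neg} concerns the long-run cost of the stochastic system, and it covers every bounded distribution that Theorem \ref{thm:pos} does not.

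Several of our tools are known. Threshold admission rules for workloads go back at least to \cite{js}. We derive indexability from the sign of the marginal work, as in \cite{nm}, and attach file sizes to admissions rather than to slots, as in \cite{agh}. Section \ref{sec:pos} is a small-gain argument in the sense of feedback theory \cite{zames}. Like \cite{zhw}, it tracks predictions of future activity under the single-arm optimal policies. To our knowledge, the criterion, the signed representation in Section \ref{sec:resp}, and the matching construction are new.

\section{System Model and Problem Formulation}\label{sec:model}
There are $K$ mBSs. In each slot $n\in\{0,1,\ldots\}$, $m$ users arrive and must be associated with $m$ different mBSs. File sizes are independent copies of a random variable $A\in\{1,2,\ldots\}$ with $p_j=\Pb(A=j)$ and $\E A^3<\infty$. A size becomes known after association. We may therefore give mBS $i$ its own independent copies $A_n^i$ and use $A^i_n$ only if it admits a user in slot $n$. The renewal sequence in \eqref{eq:sigma} is defined by $u_0=1$ and $u_k=\sum_{j=1}^kp_ju_{k-j}$. We write $w_k=u_k-u_{k-1}$ for $k\ge1$, and $w_0=1$.

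The channel of mBS $i$ is a finite Markov chain $E^i_n$ with transition matrix $\Pi_i$. In slot $n$, the mBS can send $D^i_n\in\{0,\ldots,L_i\}$ packets. Given the channel paths, these capacities are independent, and the law of $D^i_n$ depends only on $i$ and $E^i_n$. Channels of different mBSs are independent, and the files are independent of all channels and capacities.

Let $X^i_n$ be the number of packets at mBS $i$ when the users of slot $n$ arrive. Let $\mu_n^i\in\{0,1\}$ indicate whether it admits one of them. Then
\begin{equation}\label{eq:dyn}
X^i_{n+1}=(X^i_n+\mu^i_nA^i_n-D^i_n)^+,\qquad \sum_{i=1}^K\mu^i_n=m.
\end{equation}
The queues start empty and the channels start in steady state. A policy may use the states $S^i_n=(X^i_n,E^i_n)$ and all variables of earlier slots. With a holding cost of $C_i$ per packet and slot, its average cost is
\[
\limsup_{T\to\infty}\frac1T\sum_{n<T}\sum_{i=1}^KC_i\,\E[X^i_n+\mu^i_nA^i_n].
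\]
Let $\mathcal J^*$ be the infimum of this cost over all policies.

For $0<\epsilon<1$, we call the network \emph{$\epsilon$-regular} if the following hold for every $i$.
\begin{itemize}
\item[(R1)] $\epsilon\le C_i\le1/\epsilon$, $L_i\le1/\epsilon$, and $1\le m\le(1-\epsilon)K$.
\item[(R2)] Any two rows of $\Pi_i^{\lceil1/\epsilon\rceil}$ are at total variation distance at most $1-\epsilon$.
\item[(R3)] The steady-state mean capacity is at least $\E A+\epsilon$.
\item[(R4)] In each channel state, the capacities $L_i$ and $L_i-1$ each have probability at least $\epsilon$.
\end{itemize}
Condition (R3) corresponds to the stability assumption of \cite{nkb}, and it implies $L_i\ge2$. Condition (R4) holds, for a suitable $\epsilon$, if there are $L_i$ mini-slots whose success probability depends on the channel state and is bounded away from $0$ and $1$. The number of channel states is not restricted.

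Whittle's relaxation drops the constraint in \eqref{eq:dyn} and charges each mBS a tax $\lambda$ whenever it does not admit. The index $W_i(s)$, constructed in Section \ref{sec:index}, is the tax at which both actions are optimal in state $s$. The \emph{Whittle index policy} selects the $m$ mBSs with the smallest $W_i(S^i_n)$, and breaks ties in favor of smaller $i$. We denote its average cost by $\mathcal J^W$.

\begin{remark}
The quantity $X^i_n+\mu^i_nA^i_n$ obeys the queue recursion of \cite{nkb} and carries the same cost. In \cite{nkb}, at most one user arrives per slot, there is one channel state, and the decision is made before the departures that precede the arrival are seen. Here the queue is read when the users arrive. Our proofs use this timing.
\end{remark}

In Sections \ref{sec:stab}--\ref{sec:pos}, the network is $\epsilon$-regular, and $c$ denotes positive constants that depend only on $p$ and $\epsilon$. In Sections \ref{sec:stab}--\ref{sec:resp}, we consider one mBS and omit $i$.

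\section{Stability Analysis}\label{sec:stab}
Let $\bar X_{n+1}=(\bar X_n+A_n-D_n)^+$ be the queue that always admits. If $X_0\le\bar X_0$, then $X_n\le\bar X_n$ for all $n$ under every policy. Let $\tau=\min\{n\ge1:\bar X_n=0\}$.

\begin{lemma}\label{lem:mom}
If $\bar X_0=0$ and the channel is stationary, then $\E\bar X_n^2\le c$ for all $n$. From any state $(x,e)$, we have $\E\tau\le c(1+x)$ and $\E\sum_{n<\tau}\bar X_n\le c(1+x^2)$.
\end{lemma}
\begin{IEEEproof}
Let $\bar d$ be the steady-state mean capacity. By (R2), the series $v(e)=\sum_{n\ge0}(\bar d-\E[D_n\mid E_0=e])$ converges. After adding a constant, $0\le v\le c$. Also,
\[
\E[A_0-D_0+v(E_1)-v(e)\mid E_0=e]=\E A-\bar d\le-\epsilon.
\]
Thus $x+\sum_{j<n}(A_j-D_j)+v(E_n)+\epsilon n$ is a supermartingale. Up to time $\tau$, it is at least $\epsilon n-L$. This gives $\E\tau\le c(1+x)$.

For $k=2,3$, the one-step drift of $(\bar X_n+v(E_n))^k$ is at most $c-\epsilon\bar X_n^{k-1}$. This follows by expanding the power when $\bar X_n\ge L$, and by enlarging $c$ when $\bar X_n<L$. The case $k=2$, summed up to $\tau$, gives the last claim. The case $k=3$ bounds the time averages of $\E\bar X_n^2$. From an empty start with stationary input, $\bar X_n$ is stochastically non-decreasing in $n$ \cite{loynes}, so the first claim follows.
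\end{IEEEproof}

\begin{lemma}\label{lem:couple}
Fix a stationary policy $\alpha$, that is, a map from states to $\{0,1\}$, with transition kernel $P_\alpha$. Copies started at $(x,e)$ and $(x',e')$ can be coupled to agree after a time of mean at most $c(1+x+x')$. Their expected holding costs before that time are at most $c(1+x^2+x'^2)$. The kernel has a unique stationary law, under which $\E X^2\le c$. If $\bar\alpha$ is the stationary admission probability, then
\begin{equation}\label{eq:mix}
|P_\alpha^j\alpha(x,e)-\bar\alpha|\le\frac{c(1+x)}{j+1},\qquad j\ge0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Give both copies the same files. By (R2), their channels and capacities can be made to agree from a time $T_0$ that has a uniformly geometric tail and is independent of the files. Up to $T_0$, both queues are at most $x+x'+\sum_{n<T_0}A_n$. Start $\bar X$ from this value at time $T_0$. When it empties, both copies are empty, and they agree from then on. Lemma \ref{lem:mom} gives the two coupling bounds. It also gives tightness, and hence a stationary law with $\E X^2\le c$. The coupling gives uniqueness, and Markov's inequality for the coupling time gives \eqref{eq:mix}.
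\end{IEEEproof}

\section{Dynamic Programming Equation}\label{sec:dpe}
Define the operators
\[
\cA f(x,e)=\E f(x+A,e),\qquad \cD f(x,e)=\E[f((x-D_0)^+,E_1)\mid E_0=e],\qquad\Delta=\cA-I.
\]
The kernels of the two actions are $P_0=\cD$ and $P_1=\cA\cD$. Let $V^\beta$ be the value function with tax $\lambda$ and discount factor $\beta\in(0,1)$. The costs are bounded below and there are two actions, so $V^\beta$ is the limit of value iteration from $0$. For $s=(x,e)$, it satisfies $V^\beta(s)=\min_\mu Q^\beta(s,\mu)$, where
\[
Q^\beta(s,\mu)=C(x+\mu\E A)+\lambda(1-\mu)+\beta P_\mu V^\beta(s).
\]
Put
\begin{equation}\label{eq:g}
g^\beta_\lambda(s)=Q^\beta(s,1)-Q^\beta(s,0)=C\,\E A-\lambda+\beta\Delta\cD V^\beta(s).
\end{equation}

\begin{lemma}\label{lem:dpe}
The limit $g_\lambda(s)=\lim_{\beta\uparrow1}g^\beta_\lambda(s)$ exists and is continuous in $\lambda$. There are a constant $\rho$ and a function $V$, with $|V(x,e)|\le c(1+|\lambda|)(1+x^2)$, such that
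\begin{equation}\label{eq:dpe}
\rho+V(s)=\min_{\mu\in\{0,1\}}\{C(x+\mu\E A)+\lambda(1-\mu)+P_\mu V(s)\}.
\end{equation}
The term for $\mu=1$ minus the term for $\mu=0$ equals $g_\lambda(s)$.
\end{lemma}
\begin{IEEEproof}
Start $\bar X$ from $s$. Every policy has $X_\tau=0$. Hence $Q^\beta(s,\mu)$ is the least expected discounted cost before $\tau$ with first action $\mu$, plus $\E[\beta^\tau V^\beta(0,E_\tau)]$. The last term cancels in \eqref{eq:g}. The cost before $\tau$ is dominated in absolute value by $\sum_{n<\tau}(C\bar X_n+CA_n+|\lambda|)$, which is integrable. Its expectation therefore converges as $\beta\uparrow1$, uniformly over policies. So $g_\lambda(s)$ exists. It is a difference of two finite concave functions of $\lambda$, and is thus continuous.

Apply Lemma \ref{lem:couple} to a discount-optimal stationary policy. For a fixed $s_0=(0,e_0)$, this gives $|V^\beta(s)-V^\beta(s_0)|\le c(1+|\lambda|)(1+x^2)$. Together with Lemma \ref{lem:mom}, it shows that $(1-\beta)V^\beta(s_0)$ is bounded. Along a subsequence, $V^\beta-V^\beta(s_0)\to V$ pointwise and $(1-\beta)V^\beta(s_0)\to\rho$. Dominated convergence gives the remaining claims.
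\end{IEEEproof}

\section{Threshold Behavior and Whittle Indexability}\label{sec:index}
\begin{lemma}\label{lem:thr}
The functions $g^\beta_\lambda(x,e)$ and $g_\lambda(x,e)$ are non-decreasing in $x$.
\end{lemma}
\begin{IEEEproof}
Suppose that $f$ and $\Delta f$ are non-decreasing in $x$. For fixed $d$ and $e'$, the function
\[
x\mapsto\E f((x+A-d)^+,e')-f((x-d)^+,e')
\]
equals $\Delta f(x-d,e')$ on $x\ge d$. On $x\le d$, its first term is non-decreasing and its second term is constant. It is therefore non-decreasing everywhere. Averaging shows that $g=C\,\E A-\lambda+\beta\Delta\cD f$ is non-decreasing.

The next value iterate is $f_1=Cx+\lambda+\beta\cD f+\min(g,0)$. It is non-decreasing, being the minimum of the two non-decreasing action values. Moreover,
\[
\Delta f_1=\lambda+\max(g,0)+\cA\min(g,0)
\]
is non-decreasing. Start from $f=0$, iterate, and pass to the limits.
\end{IEEEproof}

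\begin{lemma}\label{lem:ind}
The function $g_\lambda(x,e)$ is non-increasing in $\lambda$, and
\begin{equation}\label{eq:gb}
c^{-1}(1+x)\le g_\lambda(x,e)+\lambda\le c(1+x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $\beta$ and $\lambda$. Start two copies at $(x,e)$ with the same channel and capacities. Copy $+$ admits in slot $0$ and copy $-$ does not. Afterwards, both admit exactly when $g^\beta_\lambda<0$. Give the $k$th admitted file the same size $A^{(k)}$ in both. If $N_n$ files are admitted and $B_n$ packets are sent before slot $n$, then
\[
B_{n+1}=\min\Big(B_n+D_n,\ x+\sum_{k\le N_{n+1}}A^{(k)}\Big).
\]
By induction, $N^+_n\ge N^-_n$ and $B_n^+\ge B_n^-$. Indeed, if $N_n^+=N_n^-$ for some $n\ge1$, then $X_n^+\le X_n^-$, so by Lemma \ref{lem:thr} copy $+$ admits whenever copy $-$ does.

Both $Q^\beta(s,0)$ and $Q^\beta(s,1)$ are concave in $\lambda$. Where they are differentiable, their derivatives are the expected discounted numbers of rejections in the two copies. Hence, for almost every $\lambda$,
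\[
\partial_\lambda g^\beta_\lambda(s)=-(1-\beta)\sum_{n\ge0}\beta^n\E[N^+_{n+1}-N^-_{n+1}]\le0.
\]
So $g^\beta_\lambda(s)$ and its limit are non-increasing in $\lambda$.

Next, let $U(y,e)=Cy+\beta\cD V^\beta(y,e)$, so that $g_\lambda^\beta+\lambda=\Delta U$. Consider two systems holding $y$ and $y+1$ packets just after a decision, with the same later inputs and actions. They differ by one packet until the larger one empties. This takes at least $(y+1)/L$ slots, and at most $c(1+y)$ slots on average by Lemma \ref{lem:mom}. Letting each system copy the optimal actions of the other gives
\[
C\sum_{0\le n<(y+1)/L}\beta^n\le U(y+1,e)-U(y,e)\le c(1+y).
\]
Sum over $x\le y<x+A$, take expectations, and let $\beta\uparrow1$.
\end{IEEEproof}

By Lemma \ref{lem:ind}, the passive set $\{s:g_\lambda(s)\ge0\}$ decreases from the whole state space to the empty set as $\lambda$ increases. The mBS is thus indexable, with index $W(s)=\max\{\lambda:g_\lambda(s)\ge0\}$. The index is non-decreasing in $x$, and $g_{W(s)}(s)=0$. By \eqref{eq:gb},
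\begin{equation}\label{eq:Wb}
c^{-1}(1+x)\le W(x,e)\le c(1+x).
\end{equation}

\section{Effect of a Single Forced Decision}\label{sec:resp}
Fix a threshold policy $\alpha(x,e)=\mathbf 1\{x\le\theta(e)\}$, with integers $-1\le\theta(e)\le\bar\theta$ and $\bar\theta\ge0$. Define
\[
h_n(s)=(P_1-P_0)P_\alpha^{n-1}\alpha(s)\quad(n\ge1),\qquad G(s)=\sum_{n\ge1}|h_n(s)|.
\]
Thus $h_n(s)$ is the change in the admission probability $n$ slots later, caused by admitting rather than rejecting in state $s$. To bound $G$, we move $\Delta$ past $\cD$. These operators commute except for the effect of wasted capacity, and this is where the renewal sequence enters.

Let $\cD_1f(x)=f((x-1)^+)$ describe one unit of service. For $\sigma<\infty$, define the signed kernel
\[
\tilde\cD_1f(x)=\begin{cases}f(x-1),&x\ge1,\\ -\sum_{j\ge0}w_{j+1}f(j),&x=0.\end{cases}
\]
Put $\tilde\cD f(x,e)=\E[(\tilde\cD_1^{D_0}f(\cdot,E_1))(x)\mid E_0=e]$.

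\begin{lemma}\label{lem:inter}
If $\sigma<\infty$, then $\Delta\cD=\tilde\cD\Delta$ on bounded functions.
\end{lemma}
\begin{IEEEproof}
It suffices to prove $\Delta\cD_1=\tilde\cD_1\Delta$ and then iterate and average. At $x\ge1$, both sides applied to $f$ equal $\Delta f(x-1)$. At $x=0$, both sides integrate $f$ against a finite signed measure, so it suffices to take $f(x)=z^x$ with $0<z<1$. Let $\hat p(z)=\E z^A$. The left side is $\hat p(z)/z-1$. Since $\sum_ku_kz^k=1/(1-\hat p(z))$, we have
\begin{equation}\label{eq:gf}
\sum_{k\ge0}w_kz^k=\frac{1-z}{1-\hat p(z)}=\frac1{\sum_{j\ge0}\Pb(A>j)z^j}.
\end{equation}
The right side is therefore $(1-\hat p(z))\sum_{j\ge0}w_{j+1}z^j=(\hat p(z)-z)/z$, as required.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
Suppose that $\sigma<1$, or that $\sigma=1$ and $A$ is bounded. Then $G(s)\le1-\delta$ for all $s$, where $\delta>0$ depends only on $p$, $\epsilon$, and $\bar\theta$.
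\end{lemma}
\begin{IEEEproof}
\emph{Step 1: A signed particle.} Let $\cR f=(1-\alpha)f+\cA(\alpha f)$. We have $P_1-P_0=\Delta\cD$ and $P_\alpha f=\cD f+\alpha\Delta\cD f$. Lemma \ref{lem:inter} gives
\begin{equation}\label{eq:hrec}
h_1=\tilde\cD\Delta\alpha=-\tilde\cD(1-\cR1),\qquad h_{n+1}=\tilde\cD\big(h_n+\Delta(\alpha h_n)\big)=\tilde\cD\cR h_n.
\end{equation}
Consider a particle that starts at $s$ with sign $+$. One step from $(x,e)$ has three parts.
\begin{enumerate}
\item Draw the capacity $D$ and the next channel state $e'$.
\item Make $D$ unit moves. From a positive position, move down by one. From $0$, jump to $j\ge0$ with probability $|w_{j+1}|$ and multiply the sign by that of $-w_{j+1}$; with the remaining probability $1-\sigma$, the particle is \emph{lost}.
\item If the position is now above $\theta(e')$, leave it unchanged. Otherwise add an independent copy of $A$. If this takes the position above $\theta(e')$, the particle is \emph{absorbed}.
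\end{enumerate}
Parts 1 and 2 realize $\tilde\cD$. Part 3 realizes $\cR$, because $\alpha$ is a threshold policy. By \eqref{eq:hrec},
\[
h_n(s)=-\E[\text{sign}\cdot\mathbf 1\{\text{absorbed in step }n\}].
\]
In particular, $G\le1$.

Let $\pi_r^\pm(s')$ be the probability that the particle is alive at $s'$ with sign $\pm$ after $r$ steps. Then
\[
G(s)\le\Pb(\text{absorbed within $r$ steps})+\sum_{s'}|\pi_r^+(s')-\pi_r^-(s')|\,G(s').
\]
This has two consequences:
\begin{align}
1-G(s)&\ge\Pb(\text{lost within $r$ steps})+2\sum_{s'}\min(\pi^+_r(s'),\pi^-_r(s')),\label{eq:loss}\\
1-G(s)&\ge\sum_{s'}(\pi^+_1(s')+\pi_1^-(s'))(1-G(s')).\label{eq:super}
\end{align}

\emph{Step 2: States with $x<L$.} If $D=L$, the particle makes a move from $0$. For $\sigma<1$, \eqref{eq:loss} and (R4) give $1-G(s)\ge\epsilon(1-\sigma)$.

Now let $\sigma=1$, and let $M$ be the largest file size. Then $M\ge2$, so \eqref{eq:gf} is not a polynomial, and infinitely many $w_k$ are nonzero. Also, $\sum_{j<M}\Pb(A>j)w_{k-j}=0$ for $k\ge M$. Hence we can fix $j'>j>\bar\theta+M/\epsilon$ with $j'-j<M$ and $w_{j+1}w_{j'+1}<0$.

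Condition on the channel path, and consider two particle paths that begin with $D=L$. The first jumps from $0$ to $j$ and uses capacity $L-1$ in each of the next $j'-j$ steps. The second jumps to $j'$ and uses capacity $L$ in those steps. After the jump, both stay above $\bar\theta$. They end at the same position with opposite signs. By \eqref{eq:loss}, $1-G(s)\ge\epsilon^M\min(|w_{j+1}|,|w_{j'+1}|)$.

\emph{Step 3: States with $x\ge L$.} We have $p_1>0$, since $u_1=0$ would give $\sigma>1$. Given $e'$, consider the following event. If $x-L=\theta(e')$, the capacity is $L-1$. Otherwise, the capacity is $L$ and any file added has size $1$. This event has probability at least $\epsilon p_1$, and it leaves the particle alive at a position at most $x-L+1<x$. By \eqref{eq:super}, Step 2, and induction on $x$, there is a $\delta>0$ of the required kind with $1-G\ge\delta$ on $\{x\le\bar\theta+L\}$.

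In a step from outside this set, the particle cannot be lost, be absorbed, or move up. It therefore enters the set alive almost surely. Iterating \eqref{eq:super} up to that time gives $1-G\ge\delta$ everywhere.
\end{IEEEproof}

\section{Asymptotic Optimality}\label{sec:pos}
Order all triples $(i,x,e)$ lexicographically by $(W_i(x,e),i,x,e)$, with any fixed order on channel states. By \eqref{eq:Wb}, each triple has finitely many predecessors. A finite initial segment of this order defines a threshold policy $\alpha_i$ for each mBS: admit exactly in the states of the segment.

\begin{lemma}\label{lem:ref}
There are an initial segment and a tax $0<\lambda\le c$ with the following properties: $m\le\sum_i\bar\alpha_i\le m+1$, all thresholds are at most $c$, and each $\alpha_i$ attains the minimum in \eqref{eq:dpe} for mBS $i$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:couple}, there is $x_0\le c$ such that $\Pb(X>x_0)\le\epsilon$ in steady state under every stationary policy. A segment containing all triples with $x\le x_0$ therefore has $\sum_i\bar\alpha_i\ge(1-\epsilon)K\ge m$. Take the shortest segment with $\sum_i\bar\alpha_i\ge m$. Its last triple changes the policy of only one mBS, so the sum is at most $m+1$. Let $\lambda$ be the index of that triple. The bounds on $\lambda$ and the thresholds follow from \eqref{eq:Wb}. Triples in the segment have $W\le\lambda$ and hence $g_\lambda\le0$. All others have $W\ge\lambda$ and hence $g_\lambda\ge0$.
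\end{IEEEproof}

Fix this segment, run the Whittle index policy, and let $d^i_n=\mu^i_n-\alpha_i(S^i_n)$. The next lemma shows that few mBSs deviate from their policies $\alpha_i$.

\begin{lemma}\label{lem:dev}
Under the hypothesis of Lemma \ref{lem:gain},
\[
\limsup_{T\to\infty}\frac1T\sum_{n<T}\sum_i\E|d^i_n|\le c\sqrt K.
\]
\end{lemma}
\begin{IEEEproof}
List the $K$ current triples in the above order. The Whittle index policy selects an initial part of this list, and so do the policies $\alpha_i$. All nonzero $d_n^i$ in a slot therefore have the same sign, and
\begin{equation}\label{eq:sign}
\sum_i|d^i_n|=\Big|m-\sum_i\alpha_i(S_n^i)\Big|.
\end{equation}
Let $f^i_j=P_{\alpha_i}^j\alpha_i-\bar\alpha_i$, and let $\mathcal F_k$ be the history up to and including the decisions of slot $k$. For $k<n$,
\[
\E[f^i_{n-k-1}(S^i_{k+1})\mid\mathcal F_k]=f^i_{n-k}(S^i_k)+d^i_kh^i_{n-k}(S^i_k).
\]
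Telescoping over $k$ gives
\begin{equation}\label{eq:tele}
\sum_i(\alpha_i(S^i_n)-\bar\alpha_i)=\sum_if^i_n(S^i_0)+\xi_n+\sum_i\sum_{k<n}d^i_kh^i_{n-k}(S^i_k),
\end{equation}
where $\xi_n$ is the sum, over $i$ and $k<n$, of $f^i_{n-k-1}(S^i_{k+1})$ minus its conditional mean given $\mathcal F_k$. These terms are orthogonal: they are martingale differences in $k$, and are conditionally independent across $i$. By \eqref{eq:mix} and Lemma \ref{lem:mom}, $\E\xi_n^2\le cK\sum_{j\ge1}j^{-2}$. The first sum on the right of \eqref{eq:tele} has modulus at most $cK/(n+1)$.

Substitute \eqref{eq:tele} into \eqref{eq:sign}, sum over $n<T$, and apply Lemma \ref{lem:gain} to the last term. We obtain
\[
\sum_{n<T}\sum_i\E|d^i_n|\le T(1+c\sqrt K)+cK(1+\log T)+(1-\delta)\sum_{k<T}\sum_i\E|d^i_k|.
\]
Move the last term to the left and divide by $\delta T$.
\end{IEEEproof}

\begin{theorem}\label{thm:pos}
Suppose that $\E A^3<\infty$ and $\sigma<1$, or that $A$ is bounded and $\sigma=1$. There is a constant $c$, depending only on $p$ and $\epsilon$, such that every $\epsilon$-regular network satisfies
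\[
\mathcal J^W-\mathcal J^*\le c\sqrt K\qquad\text{and}\qquad\frac{\mathcal J^W}{\mathcal J^*}\le1+\frac{c\sqrt K}{m}.
\]
\end{theorem}
\begin{IEEEproof}
Take $\lambda$ from Lemma \ref{lem:ref}. For any policy, let $r^i_n\ge0$ be the amount by which the action $\mu^i_n$ misses the minimum in \eqref{eq:dpe}. Sum \eqref{eq:dpe} over mBSs and slots. The expectations $\E|V_i(S^i_n)|$ are bounded in $n$ by Lemmas \ref{lem:mom} and \ref{lem:dpe}. So the average cost of the policy equals
\[
\sum_i\rho_i-\lambda(K-m)+\limsup_{T\to\infty}\frac1T\sum_{n<T}\sum_i\E r^i_n.
\]
Thus $\mathcal J^W-\mathcal J^*$ is at most the last term, evaluated for the Whittle index policy.

For that policy, \eqref{eq:gb} and \eqref{eq:Wb} give $r^i_n\le cW_i(S^i_n)|d^i_n|$. If $d_n^i=-1$, then $W_i(S_n^i)\le\lambda\le c$. If $d_n^i=1$, then $W_i(S^i_n)$ is at most the average index of the $K-m\ge\epsilon K$ unselected mBSs. In both cases, $W_i(S^i_n)\le c(1+\bar Z_n)$, where $\bar Z_n=K^{-1}\sum_j\bar X^j_n$. The queues $\bar X^j_n$ are independent, so $\E\bar Z_n\le c$ and $\operatorname{Var}\bar Z_n\le c/K$. Hence
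\[
\sum_i\E r_n^i\le c\sum_i\E|d^i_n|+cK\,\E|\bar Z_n-\E\bar Z_n|\le c\sum_i\E|d^i_n|+c\sqrt K.
\]
Lemma \ref{lem:dev} gives the first bound. The second follows from $\mathcal J^*\ge\epsilon m$.
\end{IEEEproof}

\begin{remark}
As in \cite{nkb}, one may let an arrival be empty with probability $p_0<1$. Compute $\sigma$ from the law of $A$ given $A\ge1$, and assume $L_i\ge2$. The operator $\Delta$ is multiplied by $1-p_0$, so Lemma \ref{lem:inter} still holds. Theorem \ref{thm:pos} follows by the same proof.
\end{remark}

\section{Failure of the Whittle Index Policy When $\sigma>1$}\label{sec:neg}
In this section, $A$ has largest value $M$ and $\sigma>1$, so $M\ge2$. We build a network whose admissions follow a scalar recursion with gain above one. We then show that noise drives this recursion into a lasting oscillation, during which very expensive mBSs must be used.

\subsection{A Deterministic Recursion}
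Let $\clip(y)=\max(-1,\min(y,1))$. For positive integers $t_1<\cdots<t_J=\ell$, consider
\begin{equation}\label{eq:rec}
y_n=\clip\Big(\sum_{k=1}^J\gamma_ky_{n-t_k}+b_n\Big).
\end{equation}
We call the vector of the last $\ell$ values the \emph{window} and measure it in the maximum norm.

\begin{lemma}\label{lem:det}
Let $\hat\gamma$ be a probability vector with $\gcd\{t_k:\hat\gamma_k>0\}=1$. There is $r_0\in(0,1)$ with the following property. Suppose that $\gamma\ge0$, $\|\gamma-\hat\gamma\|_1\le r_0$, and $\Gamma=\sum_k\gamma_k>1$. Then for each $\delta\in(0,1)$, there is $T_\delta$ such that every window in $[-1,1]^\ell$ can be driven to one of $\pm(1,\ldots,1)$ in $T_\delta$ steps. The inputs can be chosen with $|b_n|\le3\delta$ and at most $\ell$ of them nonzero.
\end{lemma}
\begin{IEEEproof}
Let the initial window have norm $r$, and first use zero inputs. For $\gamma=\hat\gamma$, the value $y_n$ is the expected initial value at the point where a walk from $n$, with steps $-t_k$ of probabilities $\hat\gamma_k$, enters the initial window. By the renewal theorem \cite{feller}, the law of this point converges. Hence there is $T$, independent of the initial window, such that after $T$ steps all entries are within $r/10$ of one constant.

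Since $\clip$ is $1$-Lipschitz, replacing $\hat\gamma$ by $\gamma$ changes the entries by at most $T2^Tr_0r$. Choose $r_0$ to make this at most $r/10$. If the constant has modulus at most $3r/10$, the new norm is at most $r/2$. Otherwise all entries have one sign and modulus at least $r/10$.

Repeat this at most $\lceil\log_2(1/\delta)\rceil$ times. We reach either a window of one sign with all moduli at least $\delta/10$, or a window of norm at most $\delta$. In the latter case, use $\ell$ inputs of modulus at most $(1+\Gamma)\delta\le3\delta$ to set all entries to $\delta$. From then on, use zero inputs. Every $\ell$ steps, the smallest modulus is multiplied by at least $\Gamma$ or reaches $1$, where it stays.
\end{IEEEproof}

\subsection{Construction of the Channel}
Choose the following parameters in order.
\begin{enumerate}
\item Choose $J$ with $\sigma_J=\sum_{k=1}^J|w_k|>1$, and let $J'=J+M-1$. Note that $w_1<0$, and that $w_k>0$ for some $2\le k\le J$.
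\item Choose integers $0=a_1<\cdots<a_{J'}$ with strictly increasing gaps, such that for $k\le J$, $a_k$ is odd exactly when $w_k>0$. Put $C_0=M(a_{J'}+1)$ and
\[
\lambda_-=1+C_0/\min\{u_j:0\le j<J,\ u_j>0\}.
\]
\item Choose a power of two $t_1\ge2$ with $t_1(\E A-1)/\sigma_J>\lambda_-+C_0$. Put $t_k=t_1+a_k$ and $\ell=t_J$. Then
\begin{equation}\label{eq:par}
(-1)^{t_k}w_k=-|w_k|,\qquad1\le k\le J.
\end{equation}
Some $t_k$ with $w_k\neq0$ is odd, so Lemma \ref{lem:det} applies to $\hat\gamma_k=|w_k|/\sigma_J$ and gives $r_0$.
\item Choose $\kappa\in(0,1)$ with $1<\kappa\sigma_J<1+r_0$.
\item Choose $H>1$ so large that $\lambda_+=p_MH/2$ satisfies $(1-\kappa)\lambda_+>M(t_{J'}+1)$.
\end{enumerate}
The first four choices do not depend on $H$.

A \emph{type I} mBS has $C=1$ and channel states $0,1,\ldots,t_{J'},\sO,\sB,\sB'$. The channel runs through $0,1,\ldots,t_{J'}$ in order, and we call this an \emph{episode}. From each of $t_{J'}$, $\sO$, and $\sB$, it moves to $\sB$ or $\sB'$ with probability $1/(2H)$ each, and otherwise to $\sO$. From $\sB'$, it moves to $0$. Every state other than $\sO$ has the same stationary probability, which we denote by $\nu$. The nominal capacities are as follows.
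\begin{center}
\begin{tabular}{l|l}
Channel state&Capacity\\\hline
$0$&$1$ with probability $\kappa$, and $L$ otherwise\\
$t_1,\ldots,t_{J'}$&$1$\\
$\sB$, $\sB'$&$L$\\
all other states&$0$
\end{tabular}
\end{center}
To satisfy (R4), the nominal capacity is replaced by $L$ or by $L-1$ with a small probability $\zeta>0$ each, independently in every slot. We take $L\ge3M+1$ with $2\nu(L-1)>\E A$.

Call the states $(0,t_1),\ldots,(0,t_J),(0,\sB),(0,\sB')$ \emph{eager}. Let $\alpha^\circ$ be the rule that, in channel states $1,\ldots,t_{J'}$, admits exactly in the eager states.

\begin{lemma}\label{lem:order}
For all small enough $\zeta$, the index of a type I mBS has the following properties. Eager states have $W<\lambda_-$. The state $(0,0)$ has $\lambda_-<W<\lambda_+$. All non-eager states with $x\le M$ and $e\in\{1,\ldots,t_{J'},\sO\}$ have $W>\lambda_+$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda\in\{\lambda_-,\lambda_+\}$, and view it as a reward per admission. Choices 3 and 5 give $\lambda_-<\lambda_+$. First consider an ideal system in which capacities $L$ and $L-1$ clear any queue, with $\zeta=0$ and no discounting. A decision then has no effect beyond the next visit to $\{\sB,\sB'\}$. An admission costs $\E A<\lambda_-$ in these two states and $(1+H)\E A>\lambda_+$ in $\sO$. A packet left over at the end of an episode costs $H$. The episode is thus a finite-horizon problem.

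We claim that in each state $(x,t)$ with $t\ge1$, deviating once from $\alpha^\circ$ and then following it is strictly worse than following it throughout. Let $k$ be least with $t_k\ge t$. Use the same list of files, in order of admission, in both systems.

\emph{Case 1: $\alpha^\circ$ rejects and $x\le J-k$.} The rule would admit its next file at $t_{k+x}>t$. Admitting that file now adds holding cost and changes nothing else.

\emph{Case 2: $x>J-k$.} The rule admits no more files in this episode, and the remaining capacity is $J-k+M$. Admitting now gains $\lambda$, but adds a leftover packet if $A=M$. This costs at least $p_MH>\lambda$.

\emph{Case 3: $x=0$, $t=t_k$, and $k\le J$.} Rejecting moves every admission from $t_j$ to $t_{j+1}$, except that an admission at $t_J$ is dropped. A drop has probability $u_{J-k}$. The remaining holding cost of $\alpha^\circ$ is at most $C_0$. If $u_{J-k}>0$, the loss is therefore at least $\lambda u_{J-k}-C_0>0$. If $u_{J-k}=0$, no file is dropped. A file of size $a$ admitted at $t_j$ costs $a+\sum_{l=1}^{a-1}(t_{j+l}-t_j)$. Since the gaps increase, this is non-decreasing in $j$, and strictly increasing if $a\ge2$. The loss is again positive.

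The claim follows, and backward induction shows that $\alpha^\circ$ is strictly optimal. Now consider $(0,0)$. If the capacity in that slot is $1$, the queue is empty at $t_k$, $k\le J$, with probability $u_k$ after an admission and $u_{k-1}$ after a rejection. So admitting increases the expected number of admissions by $1-\kappa+\kappa u_J\in[1-\kappa,1]$. It increases the expected holding cost by at least $\kappa t_1(\E A-1)-C_0>\lambda_-$, and by at most $M(t_{J'}+1)<(1-\kappa)\lambda_+$. Thus rejection is strictly optimal at $\lambda_-$, and admission at $\lambda_+$.

Within an episode, only finitely many states can be reached from $x\le M$. Their action values up to the next visit to $\{\sB,\sB'\}$ are continuous in $(\beta,\zeta)$. So are the per-packet costs in $\sO$, $\sB$, and $\sB'$. The strict preferences therefore persist in the ideal system, with a uniform margin, for $\beta$ near $1$ and $\zeta$ small.

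Finally, for the same actions, the real queue is at least the ideal queue. From any state in the statement and after either first action, the optimal ideal policy holds at most $3M\le L-1$ packets. It has the same cost in the real system, so the real and ideal values of $Q^\beta$ agree at these states. Let $\beta\uparrow1$ and use Lemmas \ref{lem:dpe} and \ref{lem:ind}.
\end{IEEEproof}

\subsection{The Network and Its Dynamics}
Suppose that a type I mBS follows $\alpha^\circ$. For $k\le J$, let $q_k$ be the probability that it is empty at $t_k$ after a rejection in $(0,0)$. After an admission, this probability is $q_k+\tilde w_k$, where
\[
\tilde w_k=\kappa(1-2\zeta)^{t_k}w_k,
\]
because the first decision is forgotten once a capacity of $L$ or $L-1$ occurs. Put $\gamma_k=|\tilde w_k|$, $\Gamma=\sum_k\gamma_k$, and $\omega=1+\sum_k\tilde w_k$. Fix $\zeta$ so small that Lemma \ref{lem:order} holds, $\|\gamma-\hat\gamma\|_1\le r_0$, $\omega>0$, and
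\[
\Gamma\ge\Gamma_0:=(1+\kappa\sigma_J)/2>1.
\]

Types II and III have one channel state and a capacity uniform on $\{L-1,L\}$. Their holding costs are $\lambda_-/\E A$ and $\lambda_+/\E A$. They are always empty when users arrive, and their indices there are $\lambda_-$ and $\lambda_+$ by \eqref{eq:g}. For an integer $N$, set
\[
N_0=\nu N/2,\qquad\bar F=\nu N\Big(2+\sum_{k=1}^Jq_k\Big),\qquad K_2=\lceil(J+4)\nu N\rceil,\qquad m=K_2+\lfloor\bar F+\omega N_0\rfloor.
\]
The network has $N$ mBSs of type I, $K_2$ of type II, and $m$ of type III. For some $\epsilon>0$ and all large $N$, it is $\epsilon$-regular and $m\ge\epsilon K$.

Since there are $m$ mBSs of type III, an index above $\lambda_+$ is never selected. A type I mBS therefore admits only in eager states or in $(0,0)$. It holds at most $M$ packets, and it enters $\sO$, $\sB$, $\sB'$, and $0$ with an empty queue. In slot $n$, let $F_n$ be the number of type I mBSs in eager states. Let $Z_n$ be the number in $(0,0)$, and let $Y_n$ be the number of these that admit. By Lemma \ref{lem:order},
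\begin{equation}\label{eq:Y}
Y_n=\min\big(Z_n,(m-K_2-F_n)^+\big),
\end{equation}
and $(m-K_2-F_n-Z_n)^+$ users go to type III.

We next separate one source of noise from the others. The states $\sO$ and $\sB$ have equal transition rows, so merging them gives a Markov chain. Given the merged paths, each visit to the merged state is independently labeled $\sB$ with probability $1/(2H-1)$. In each slot, assign these labels in order of $i$ from a fresh Bernoulli sequence. Let $U_n$ count the labels $\sB$ among the first $\lfloor(2H-1)\nu N\rfloor$ terms of this sequence; $(2H-1)\nu N$ is the mean occupancy of the merged state. Put
\[
b_n=(-1)^{n+1}(U_n-\E U_n)/N_0.
\]

For each slot $n$, also draw two lists of $N$ independent entries, each entry holding the files and capacities for one episode. Among the mBSs in $(0,0)$ in slot $n$, those that admit use successive entries of the first list, and the others use the second. This leaves the law of the system unchanged. Let $N_0\Xi_n$ be the largest absolute deviation from its mean of any of the following counts:
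\begin{itemize}
\item the occupancy in slot $n$ of a state of the merged chain;
\item for $j\le N$, $k\le J$, and either list of slot $n$, the number of its first $j$ entries that give an empty queue at $t_k$ under $\alpha^\circ$.
\end{itemize}
Let $\mathcal G$ be generated by all the randomness other than the labels. Each $\Xi_n$ is $\mathcal G$-measurable, while $b_n$ is independent of $\mathcal G$ and of earlier labels. By Hoeffding's inequality and a union bound, for each fixed $\delta>0$,
\begin{equation}\label{eq:hoef}
\Pb(\Xi_n>\delta\text{ or }|b_n|>\delta)\text{ is exponentially small in $N$, uniformly in $n$.}
\end{equation}

Finally, define
\[
y_n=(-1)^n\Big(\frac{Y_n}{N_0}-1\Big),\qquad v_n=(-1)^n\Big(\frac{m-K_2-F_n}{N_0}-1\Big).
\]

\begin{lemma}\label{lem:approx}
Let $\delta$ be small and $N_0\ge1/\delta$. If $n\ge\ell$, and $\Xi_j\le\delta$ and $|b_j|\le1$ for $n-\ell\le j\le n$, then
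\[
v_n=\sum_{k=1}^J\gamma_ky_{n-t_k}+b_n+O(\delta),\qquad y_n=\clip(v_n)+O(\delta).
\]
The implied constants depend only on $J$.
\end{lemma}
\begin{IEEEproof}
In each of these slots, the occupancy of $\sB$ is $U_j+O(\delta N_0)$. Counting the mBSs in channel states $\sB,\sB',0,t_1,\ldots,t_J$ gives
\begin{equation}\label{eq:room}
F_j+Z_j\le(J+3)\nu N+N_0+O(\delta N_0)\le K_2\le m.
\end{equation}
So every eager mBS is selected, and $\alpha^\circ$ is followed. The mBSs at $t_k$ in slot $n$ are those that were at $0$ in slot $n-t_k$. Hence
\begin{equation}\label{eq:F}
F_n=\bar F+(U_n-\E U_n)+\sum_k\tilde w_kY_{n-t_k}+O(\delta N_0).
\end{equation}
The definition of $m$ and \eqref{eq:par} now give the first formula. The second follows from \eqref{eq:Y} and $Z_n=2N_0+O(\delta N_0)$.
\end{IEEEproof}

\subsection{Cost of the Oscillation}
\begin{theorem}\label{thm:neg}
Suppose that $A$ is bounded and $\sigma>1$. For every $R$, there are $\epsilon>0$ and a sequence of $\epsilon$-regular networks with three fixed types of mBSs, $K\to\infty$, and $m\ge\epsilon K$, along which $\liminf\mathcal J^W/\mathcal J^*\ge R$.
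\end{theorem}
\begin{IEEEproof}
We use the networks above, with $H$ fixed and $N\to\infty$.

\emph{Step 1: The oscillation persists.} Fix $\delta_0>0$ with $\Gamma(1-\delta_0)\ge1+3(\Gamma-1)/4$. Call the system \emph{locked} if the window of $y$ is within $\delta_0$ of one of $\pm(1,\ldots,1)$. By Lemma \ref{lem:approx}, there is a small $\delta_1>0$ for which the following holds for large $N$. Suppose that the system is locked before slot $n$, and that $\Xi_j,|b_j|\le\delta_1$ for $n-\ell\le j\le n$. Then $v_n$ has the sign of the window, $|v_n|\ge1+(\Gamma-1)/2$, and the system remains locked with the same sign. In every second such slot, $(-1)^nv_n$ is positive, and at least $(\Gamma-1)N_0/4$ users go to type III. By \eqref{eq:hoef}, there is $\chi>0$ such that, for large $N$,
\begin{equation}\label{eq:chi}
\Pb(\Xi_n>\delta_1\text{ or }|b_n|>\delta_1)\le e^{-3\chi N}.
\end{equation}

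\emph{Step 2: The oscillation can be started.} The variable $U_n$ is binomial, and its large deviation rate is continuous and vanishes at the mean. By Stirling's formula, we can fix $\delta\in(0,1/4)$ so small that, for every $\delta_2>0$ and all large $N$,
\[
\Pb(|b_n-z|\le\delta_2)\ge e^{-\chi N/(2\ell)}\qquad\text{for all }|z|\le3\delta.
\]
For $z=0$, this probability is at least $1/2$ for large $N$. Take $T_\delta$ from Lemma \ref{lem:det}. Choose $\delta_2\in(0,1/4)$ so small that Lemma \ref{lem:approx} applies, and that errors of size $O(\delta_2)$ in the initial window and in each of $T_\delta$ steps of \eqref{eq:rec} change the final window by less than $\delta_0$.

Call a block of $\ell+T_\delta$ consecutive slots \emph{quiet} if $\Xi_j\le\delta_2$ throughout. This is an event of $\mathcal G$ whose probability tends to $1$. In a quiet block, the window after the first $\ell$ slots is within $\delta_2$ of $[-1,1]^\ell$, because $0\le Y_j\le Z_j$. Take the inputs that Lemma \ref{lem:det} gives for its projection on this cube. Suppose that $b_j$ is within $\delta_2$ of $0$ in the first $\ell$ slots, and within $\delta_2$ of these inputs afterwards. Then Lemma \ref{lem:approx} shows that the block ends locked. Given $\mathcal G$ and all earlier labels, a quiet block thus ends locked with probability at least
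\[
2^{-(\ell+T_\delta)}e^{-\chi N/2}\ge e^{-\chi N}
\]
for large $N$.

\emph{Step 3: A lower bound on $\mathcal J^W$.} Consider the $\lceil e^{2\chi N}\rceil$ blocks that immediately precede a sufficiently late slot $n$. By Markov's inequality, at least half are quiet with probability $1-o(1)$. By Step 2, at least one then ends locked, except with probability at most $\exp(-e^{\chi N}/2)$. By \eqref{eq:chi} and a union bound, with probability $1-o(1)$ we also have $\Xi_j,|b_j|\le\delta_1$ in all these blocks and in slots $n$ and $n+1$. Step 1 then applies up to slot $n+1$. These estimates are uniform in $n$. Each user sent to type III costs $\lambda_+$ in expectation, so
\begin{equation}\label{eq:low}
\mathcal J^W\ge(1-o(1))\,\lambda_+(\Gamma_0-1)N_0/8.
\end{equation}

\emph{Step 4: An upper bound on $\mathcal J^*$.} Consider the policy that first selects the type I mBSs that are eager or in $(0,0)$, then type II, and then type III. Construct the randomness in the same way, and fix a small $\delta_3>0$. With probability $1-o(1)$, we have $\Xi_j,|b_j|\le\delta_3$ for $n-\ell\le j\le n$. Then \eqref{eq:room} holds, so \eqref{eq:F} holds with $Y_j=Z_j$. Since $\omega>0$,
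\[
F_n+Z_n=\bar F+2\omega N_0+O(\delta_3N_0)\ge m-K_2,
\]
and type III is not used. Its average cost is therefore $o(N)$. Type II costs at most $\lambda_-K_2$. A type I mBS holds at most $M$ packets, and none in $\sO$. Hence
\[
\mathcal J^*\le\big(M(t_{J'}+3)+\lambda_-(J+4)\big)\,2N_0+o(N).
\]
Neither the coefficient of $N_0$ here nor $\Gamma_0$ depends on $H$, whereas $\lambda_+=p_MH/2$. By \eqref{eq:low}, the theorem follows on taking $H$ large.
\end{IEEEproof}

Theorems \ref{thm:pos} and \ref{thm:neg} together give the criterion.

\begin{corollary}\label{cor:main}
Let the file size be positive and bounded. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\epsilon$, $\mathcal J^W/\mathcal J^*\to1$ along every sequence of $\epsilon$-regular networks with $K\to\infty$ and $m\ge\epsilon K$.
\item[(ii)] $\sum_{k\ge1}|u_k-u_{k-1}|\le1$.
\end{itemize}
\end{corollary}

\section{Examples of File Size Distributions}\label{sec:ex}
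\subsection{Decreasing Failure Rate}
Suppose that $\Pb(A>j)$ is positive and log-convex on $j\ge0$, that is, the failure rate is non-increasing. Kaluza's theorem \cite{kaluza} states that if a power series has positive log-convex coefficients, then every coefficient of its reciprocal after the constant term is non-positive. By \eqref{eq:gf}, $u_k$ is non-increasing, and the renewal theorem gives $\sigma=1-1/\E A<1$. Theorem \ref{thm:pos} thus applies whenever $\E A^3<\infty$. This covers geometric sizes, finite mixtures of them, and the Pareto tails $\Pb(A>j)=(1+j/b)^{-a}$ with $a>3$ and $b>0$.

\subsection{Short Files}
The non-constant coefficients of the last denominator in \eqref{eq:gf} sum to $\E A-1$. If $\E A<2$, a geometric series gives $\sigma\le(\E A-1)/(2-\E A)$. Theorem \ref{thm:pos} therefore covers every bounded distribution with $\E A\le3/2$. If $A\in\{1,2\}$, then $w_k=(-p_2)^k$, so $\sigma\le1$ exactly when $p_2\le1/2$.

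\subsection{Fixed and Uniform Sizes}
If $p_1=0$, then $\sigma>1$. So Theorem \ref{thm:neg} applies to every fixed size of two or more packets. The simulations of \cite{nkb} use sizes that are uniform on $\{1,\ldots,M\}$. With $b=(1+1/M)^{M-1}$, we have $u_1=1/M$, $u_M=b/M$, and $u_{M+1}=(b(1+1/M)-1)/M$. Hence
\[
\sigma\ge(u_0-u_1)+(u_M-u_1)+(u_M-u_{M+1})=1+\frac{b(1-1/M)-1}{M}.
\]
For $M\ge3$, we have $b(1-1/M)\ge32/27$, so $\sigma>1$. Uniform sizes thus satisfy the criterion exactly when $M\le2$.

\section{Conclusions and Future Work}\label{sec:con}
We determined the bounded file size distributions for which Whittle index based association is asymptotically optimal on all regular networks with Markov channels. They are those whose renewal sequence has total variation at most one. For these, the optimality gap is $O(\sqrt K)$. For every other bounded distribution, some networks make the policy lose an arbitrarily large factor.

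Two cases are not decided here. One is that of unbounded files with $\sigma\ge1$. The other is that of $\sigma>1$ on restricted classes of channels, such as the memoryless binomial channels of \cite{nkb}. It would also be useful to replace (R3) by a condition on the total capacity of the network.

\end{document}
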